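# The Delay Cost of Slow Traffic Steering in O-RAN: Tight Utility–Delay–Timescale Tradeoffs for Elastic Flows under Nondegenerate Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open radio access network (O-RAN) schedules users in every slot, adjusts admitted rates every $B$ slots, and changes the split of each flow among radio units every $T$ slots. We determine the backlog that this hierarchy makes unavoidable. We assume elastic flows, lossless queues, bounded rates, i.i.d. fading and a nondegenerate optimum: all paths are used, the weighted rate loss grows at least quadratically, and the rate covariance is nonsingular. For every sufficiently small utility gap $\varepsilon\ge0$, the least mean backlog over all causal policies is, up to network-dependent constants,

$$\min\Big\{\frac1\varepsilon,\ \sqrt{B\log\Big(2+\frac1{\varepsilon\sqrt B}\Big)},\ B\Big\}+\min\Big\{\sqrt T,\ \frac1{w(\varepsilon)}\Big\},$$

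where $w(\varepsilon)$ is a width of the set of near-optimal rate vectors. Exact optimality therefore costs $\Theta(B+\sqrt T)$. We also prove three complements: *i)* when $B=o(\sqrt T)$ and $\varepsilon=o(1/T)$, a Gaussian functional gives the coefficient of $\sqrt T$ within a universal factor $3/2$; *ii)* when finite-state large-scale fading is redrawn in each frame, a forecast error $\chi$ in the optimal split adds $\Theta(\chi T)$ to the cost of exact optimality; and *iii)* for zero-forcing on separate bands with capped gains of full support, a rank condition decides whether $w(\varepsilon)$ has order $\sqrt\varepsilon$ or $\varepsilon$.

## I. Introduction

O-RAN divides a base station into a centralized unit (CU), distributed units (DUs) and radio units (RUs), and places them under two RAN intelligent controllers (RICs). Control runs in three loops. Scheduling takes less than 10 ms, the near-real-time (Near-RT) RIC acts every 10 ms to 1 s, and the non-real-time (Non-RT) RIC is slower still.

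Nguyen *et al.* [1] used this architecture for traffic steering. Their joint flow-split distribution, congestion control and scheduling (JFCS) scheme fixes, once per frame, the fraction of each flow sent to each RU. Admission and scheduling are updated in every slot. Their analysis gives a utility gap $O(1/\varphi)$ and a backlog $O(\varphi)$ in auxiliary queues, where $\varphi$ is a tuning parameter.

### A. Motivation

The frame length does not appear in those guarantees. Yet a frozen split restricts the network in a specific way. During a frame, the congestion controller can add traffic to the queues of a flow only in fixed proportions. To keep one RU supplied, it must overfill the others. The scheduler can repair the imbalance, but only by giving up some opportunistic gain.

This raises the basic design question for a hierarchical RAN: *how much delay does each slow loop force, whatever algorithm runs inside it?* A related question, posed in [1] for traffic demands, is how incomplete information at the start of a frame affects steering. Both call for lower bounds that cover every policy, including learned ones, and for algorithms that meet them.

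### B. Main Contributions

We study elastic flows, lossless RU queues and bounded i.i.d. rate sets, under the nondegeneracy conditions of Assumption 1.

- **The three-parameter tradeoff.** Theorem 1 gives the optimal physical backlog up to constants, uniformly in small $\varepsilon$, $B$ and $T$, with no logarithmic gap. Exact optimality needs only the finite backlog $\Theta(B+\sqrt T)$. At zero gap, the steering period can thus be the square of the congestion period without changing the order of delay.
- **A nearly exact coefficient.** For $B=o(\sqrt T)$ and $\varepsilon=o(1/T)$, Theorem 2 identifies the coefficient of $\sqrt T$ within a factor $3/2$ that does not depend on the network.
- **The price of incomplete information.** With finitely many large-scale fading states, drawn independently in each frame, Theorem 3 shows that exact optimality costs $\Theta(B+\sqrt T+\chi T)$. Here $\chi$ is the best achievable error in predicting the optimal split.
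- **An explicit criterion.** Theorem 4 verifies Assumption 1 for the zero-forcing design of [1] with capped gains, and computes the order of $w(\varepsilon)$.

### C. Paper Organization and Mathematical Notation

Section II reviews earlier work, and Section III states the problem. Section IV gives the algorithm and Section V the main results. Section VI treats zero-forcing, and Section VII concludes. The theorems are proved in the appendices.

*Mathematical notation:* $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms, and $[x]^+=\max\{x,0\}$. We set $1/0=\infty$. Positive constants $c,C$ may change from line to line. They depend on the channel law and the utilities, but never on $\varepsilon$, $B$ or $T$. We write $f\asymp g$ for $cg\le f\le Cg$. For a random sequence, $\langle X\rangle=\limsup_n n^{-1}\sum_{i<n}\mathbb EX_i$.

## II. Related Work

Queue-length-based control attains gap $\varepsilon$ with backlog $O(1/\varepsilon)$ [2], [3]. Sharper results are known when all controls act in every slot. Berry and Gallager [4] proved an $\Omega(\varepsilon^{-1/2})$ energy–delay bound, which Neely [5] extended to multiuser downlinks and matched up to a logarithm. For overloaded networks with admission control, Neely [6] obtained logarithmic delay. Huang and Neely [7] reduced delay by subtracting the part of the backlog that only represents a Lagrange multiplier. Yu and Neely [8] reached exact optimality with bounded queues when link capacities are fixed. These results do not cover a split that stays frozen while channels fluctuate.

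Two-timescale Lyapunov control was developed by Yao *et al.* [9]. Recent work combines fast scheduling with slow provisioning [10] or frame-based routing [11]. These papers give guarantees for particular algorithms. We are not aware of a previous characterization of the optimal backlog jointly in the utility gap and the loop periods.

The closest work on the mechanism concerns load balancing with delayed information [12], [13]. In particular, He, Yang and Yu [14] show that a traveling delay forces a load imbalance of the order of its square root, and they match this up to a logarithmic factor. Their servers have fixed rates and their arrivals are exogenous. Here both service and admission are controlled. The converse must therefore exclude every way of spending utility to cancel the fluctuations, and this is where $w(\varepsilon)$ enters.

Several tools are borrowed. Our admission and split rules are order-up-to rules, and the congestion-loop converse is a newsvendor argument [15]. The usefulness of constant orders under very slow feedback is familiar from lost-sales inventory theory [16]. Projecting out freely controllable directions follows the workload reduction of [17]. The constant in Theorem 2 is a dual form of Fernique's functional for Gaussian processes [18].

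## III. Network Model and Problem Formulation

### A. Network Model

The CU holds $K$ flows. Flow $k$ has a set $\mathcal P_k$ of paths, one for each RU that can serve it, and every path has its own queue. There are $N>K$ paths in total. For $x\in\mathbb R^N$, put $(Sx)_k=\sum_{e\in\mathcal P_k}x_e$. A *split* is a vector $\beta\ge0$ with $S\beta=\mathbf 1$. For $a\in\mathbb R^K$, the vector $\beta\circ a$ has entries $\beta_ea_k$, $e\in\mathcal P_k$.

Slots are grouped into *blocks* of length $B$ and *frames* of length $T$, where $B$ divides $T$. The scheme of [1] has $B=1$.

*1) Wireless channel model.* The channel states $H[t]$ are i.i.d. State $H$ permits any rate vector in a nonempty compact set $\mathcal C(H)\subset[0,1]^N$. This set depends measurably on $H$ and is closed under lowering coordinates. It need not be convex, so arbitrary beamforming and interference are allowed.

A *schedule* is a measurable choice $r(H)\in\mathcal C(H)$. We include an independent uniform variable in $H$ to allow randomization. The set $\Gamma$ of means of schedules is then compact and convex, with support function $\theta\mapsto\mathbb E\max_{r\in\mathcal C(H)}\theta\cdot r$ [19]. Consequently, the conditional mean of any random vector in $\mathcal C(H[t])$, given information independent of $H[t]$, lies in $\Gamma$.

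*2) Queueing model.* Sources always have data, and admitted data are never dropped. With admitted rates $a[t]\ge0$ and departures $d[t]\in\mathcal C(H[t])$, the queues obey

$$q[t+1]=q[t]+\beta[t]\circ a[t]-d[t]\ \ge0,\qquad q[0]=0.\tag{1}$$

Let $\mathcal F_t$ be generated by $H[0],\dots,H[t-1]$ and an independent random seed. A *policy* makes three kinds of decisions:

- At the first slot $t$ of a frame, it chooses $\beta$ from $\mathcal F_t$ and holds it for the frame.
- At the first slot $t$ of a block, it chooses $a$ from $\mathcal F_t$ and holds it for the block.
- In every slot, it chooses $d[t]$ from $\mathcal F_t$ and $H[t]$.

A policy may know the channel law and use unlimited memory.

### B. Problem Formulation

Let $U(x)=\sum_kU_k((Sx)_k)$, where each $U_k$ is concave and twice continuously differentiable on $[0,N]$, with $U_k'>0$. Let $x^*$ maximize $U$ on $\Gamma$. With $\bar d[t]=t^{-1}\sum_{i<t}\mathbb Ed[i]$, define

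$$Q^*(\varepsilon,B,T)=\inf\Big\{\langle|q|_1\rangle:\ \liminf_{t\to\infty}U(\bar d[t])\ge U(x^*)-\varepsilon\Big\},\tag{2}$$

where the infimum is over all policies. By Little's law, mean delay is mean backlog divided by throughput.

Put $\lambda=\nabla U(x^*)$ and $\ell(x)=\lambda\cdot(x^*-x)$. The vector $\lambda$ is positive and constant on each $\mathcal P_k$, and $\ell\ge0$ on $\Gamma$. Let $r^*$ be a schedule with mean $x^*$. It maximizes $\lambda\cdot r$ on $\mathcal C(H)$ almost surely.

**Assumption 1 (Nondegenerate optimum).**

- (a) $x^*_e>0$ for every path $e$.
- (b) $|x-x^*|^2\le C\ell(x)$ for all $x\in\Gamma$.
- (c) The covariance matrix of $r^*(H)$ is positive definite.

Concavity, smoothness and (b) give

$$\ell(x)\le U(x^*)-U(x)\le C\ell(x),\qquad x\in\Gamma.\tag{3}$$

Write $a^*=Sx^*$ and $x^*=\beta^*\circ a^*$. The directions that admission cannot affect under the split $\beta^*$ form the subspace

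$$\mathcal D=\{\theta:\ \theta\cdot(\beta^*\circ a)=0\text{ for all }a\in\mathbb R^K\}.$$

With $\mathcal X_\delta=\{x\in\Gamma:\ell(x)\le\delta\}$, define

$$w_\theta(\delta)=\max_{x,x'\in\mathcal X_\delta}\theta\cdot(x-x'),\qquad w(\delta)=\min_{\theta\in\mathcal D,\ |\theta|=1}w_\theta(\delta).\tag{4}$$

Thus $w(\delta)$ measures how fast the scheduler can correct the least favorable imbalance at a utility loss of order $\delta$. Each $w_\theta$ is nondecreasing and concave, because $\Gamma$ is convex. For every unit vector $\theta$,

$$c\delta\le w_\theta(\delta)\le C\sqrt\delta,\qquad 0\le\delta\le\lambda\cdot x^*.\tag{5}$$

The upper bound follows from (b). For the lower bound, choose $e$ with $|\theta_e|\ge N^{-1/2}$ and lower $x_e^*$ by $\min\{\delta/\lambda_e,x^*_e\}$.

**Remark 1.** In [1], the congestion variables feed auxiliary queues, while exogenous demands feed the RUs. In (1), admitted traffic feeds the physical queues. We minimize their mean length and impose no probabilistic delay constraint. Large-scale fading is fixed except in Theorem 3.

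## IV. Proposed Algorithm

Let $\eta=c_0\varepsilon$, and set the safety stock

$$\sigma=\min\Big\{2B,\ C_0\sqrt{B\log\big(2+1/(\eta\sqrt B)\big)}\Big\}.\tag{6}$$

The constants $c_0\le1$ and $C_0\ge2$ are fixed in Appendix B. Note that $\sigma\ge\sqrt B$. The scheduler offers rates $r[t]$, and the departures are $d[t]=\min\{r[t],q[t]+\beta[t]\circ a[t]\}$ coordinatewise.

### A. Congestion Control

At the start of a block, let $x$ be the *planned* service rate. The controller admits just enough traffic for every queue to end the block with at least $\sigma$ if service goes as planned:

$$a_k=\max_{e\in\mathcal P_k}\frac{[\sigma+Bx_e-q_e]^+}{B\beta_e}.\tag{7}$$

### B. Flow-Split Distribution

At the start of a frame, take a planned rate $\hat x>0$ and targets $0\le v_e\le T\hat x_e$. Within each flow, choose

$$\beta_e\ \propto\ \max\{T\hat x_e+v_e-q_e,\ T\hat x_e/2\}.\tag{8}$$

This rule sends each path its expected consumption less its surplus.

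### C. Imbalance-Aware Scheduling

When frames are very long, it is better to keep the split fixed and let the scheduler remove the imbalance. For $\eta>0$, let $x^\circ=\beta^\circ\circ Sx^\circ$ be the centroid of $\mathcal X_\eta$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{\beta^\circ\circ a:a\in\mathbb R^K\}$.

**Lemma 1.** *Under Assumption 1 and for small $\eta>0$, the set $\Pi\mathcal X_\eta$ contains the ball of radius $\rho=cw(\eta)$ about the origin in the range of $\Pi$.*

*Proof.* Let $\theta$ be a unit vector in that range. Since $|\beta^\circ-\beta^*|\le C\sqrt\eta$, it lies within $C\sqrt\eta$ of $\mathcal D$. The diameter of $\mathcal X_\eta$ is also at most $C\sqrt\eta$. Hence $w_\theta(\eta)\ge w(\eta)/2-C\eta$. Together with $w_\theta(\eta)\ge c\eta$, this gives $w_\theta(\eta)\ge cw(\eta)$.

The distance from the centroid of a convex body in $\mathbb R^N$ to a supporting hyperplane is at least $1/(N+1)$ of the width in that direction [20]. As $\theta\cdot x^\circ=0$, the support function of $\Pi\mathcal X_\eta$ at $\theta$ is at least $cw(\eta)$. ∎

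At the start of block $b$, put $z_b=\Pi q[bB]$. Use throughout the block a schedule whose mean $x_b\in\mathcal X_\eta$ satisfies

$$B\,\Pi x_b=z_b\min\{1,B\rho/|z_b|\}.\tag{9}$$

After dividing $\rho$ by $\sqrt N$, this can be done by randomizing among $2(N-K)$ fixed schedules, whose projected means are the vertices of a cross-polytope.

### D. Overall Algorithm and O-RAN-Based Implementation

Define

$$\Psi(\varepsilon,B)=\min\Big\{1/\varepsilon,\ \sqrt{B\log\big(2+1/(\varepsilon\sqrt B)\big)},\ B\Big\}.$$

**Algorithm 1.** Run the first mode whose condition holds.

1. *Open-loop mode,* if $\Psi(\varepsilon,B)=1/\varepsilon$. Use the split $\beta^*$, the rates $a=(1-\eta)a^*$ and the schedule $r^*$.
2. *Steering mode,* if $\sqrt T\le1/w(\varepsilon)$. Use $r^*$, and apply (7) and (8) with planned rate $x^*$ and $v=0$. If $T/B$ is below a network constant, first merge a fixed number of frames into one.
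3. *Scheduling mode,* otherwise. Use the split $\beta^\circ$, the schedule (9), and (7) with planned rate $x_b$.

Rule (8) belongs in the Non-RT RIC and needs one queue report per frame. Rules (7) and (9) belong in the Near-RT RIC and need one report per block. The DUs execute the selected schedule. The admitted rates are bounded by a network constant, so the algorithm also applies to unknown, varying demands that always exceed that constant.

## V. Performance Analysis

**Theorem 1 (Utility–delay–timescale tradeoff).** *Under Assumption 1, there is $\varepsilon_0>0$ such that, for all $0\le\varepsilon\le\varepsilon_0$ and all $B$ dividing $T$,*

$$Q^*(\varepsilon,B,T)\ \asymp\ \Psi(\varepsilon,B)+\min\{\sqrt T,\ 1/w(\varepsilon)\}.\tag{10}$$

*Algorithm 1 attains the upper bound.*

The converse is proved in Appendix A and achievability in Appendix B. The costs of the two loops separate. The order of the congestion term is the same for all networks that satisfy the assumption, whereas the steering term depends on the shape of the rate region. Once $T$ exceeds $w(\varepsilon)^{-2}$, no adaptive steering rule improves on a well-chosen static split by more than a constant factor.

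**Corollary 1 (Exact optimality).** *Under Assumption 1, $Q^*(0,B,T)\asymp B+\sqrt T$. If $T/B$ exceeds a network constant, this order is attained without knowledge of the channel law. The bound $Q^*(0,B,T)\le C(B+\sqrt T)$ holds even without Assumption 1.*

The proof is at the end of Appendix B. We next make the dependence on the network explicit. Let $G^k$ be a centered Gaussian vector with the covariance of $(r_e^*(H)/x_e^*)_{e\in\mathcal P_k}$, and put

$$F_k=\inf_{\mu\in\mathbb R^{\mathcal P_k}}\Big\{\mathbb E\max_{e\in\mathcal P_k}(G^k_e-\mu_e)+\sum_{e\in\mathcal P_k}\beta_e^*\mu_e\Big\},\qquad F=\sum_ka_k^*F_k.\tag{11}$$

**Theorem 2 (Coefficient of the square root).** *Fix a network that satisfies Assumption 1. Then $F>0$. As $T\to\infty$ with $B=o(\sqrt T)$ and $\varepsilon=o(1/T)$,*

$$\big(\tfrac23-o(1)\big)F\sqrt T\ \le\ Q^*(\varepsilon,B,T)\ \le\ (1+o(1))F\sqrt T.$$

The proof is given in Appendix C. As an example, take one flow over $J$ paths whose rates are independent and identically distributed, with coefficient of variation $\nu$. Then $F_1$ is $\nu$ times the expected maximum of $J$ standard normal variables. In the regime of Theorem 2, the optimal mean delay lies asymptotically between $\frac23F_1\sqrt T$ and $F_1\sqrt T$ slots. The coefficient $F_1$ grows like $\nu\sqrt{2\log J}$.

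Finally, let the large-scale fading change between frames, as it does in [1]. Frame $n$ has a state $s[n]$ in a finite set, with probabilities $\pi_s>0$, and a forecast $\hat s[n]$. The pairs $(s[n],\hat s[n])$ are i.i.d. Given these pairs, the slots are independent, with a law determined by the current state. The steering loop sees the past and $\hat s[n]$. The two faster loops also see $s[n]$.

Now $\Gamma=\sum_s\pi_s\Gamma_s$, where $\Gamma_s$ is the mean rate region in state $s$. Also $x^*=\sum_s\pi_sx^*_s$, where $x_s^*$ maximizes $\lambda\cdot x$ on $\Gamma_s$. Let $\beta^*_s$ be the split of $x^*_s$, and define the forecast error

$$\chi=\inf_{\hat\beta(\cdot)}\mathbb E\big|\hat\beta(\hat s[n])-\beta^*_{s[n]}\big|.$$

**Theorem 3 (Incomplete information).** *Suppose that (a)–(c) of Assumption 1 hold for every pair $(\Gamma_s,x^*_s)$, with the common vector $\lambda$. Then*

$$Q^*(0,B,T)\asymp B+\sqrt T+\chi T,$$

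*with constants that do not depend on the forecast.*

The proof is given in Appendix D. For $B\le\sqrt T$, the square-root law survives exactly when $\chi=O(T^{-1/2})$. Only the *proportions* of service need to be predicted. Uncertainty about a flow's total rate does not enter $\chi$, because the congestion loop absorbs it.

## VI. Application to Zero-Forcing Transmission

Consider the zero-forcing design of [1]. Each of $J\ge2$ RUs serves all $K$ users on its own band. Up to a choice of units, the available rates are

$$r_{kj}=\log(1+p_{kj}\nu_{kj}),\qquad p_{kj}\ge0,\quad\sum_kp_{kj}\le P_{\max}.$$

Assume that the effective gains $\nu_{kj}$ are positive almost surely, and that their joint law has support $[0,\nu_{\max}]^{KJ}$. This holds for Rician fading with at least $K$ antennas per RU when the gains are capped at $\nu_{\max}$. Indeed, the channel matrices have a positive density, and matrices with orthogonal columns realize every positive gain vector.

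**Theorem 4 (Rank criterion).** *This network satisfies Assumption 1. For small $\varepsilon$, we have $w(\varepsilon)\asymp\sqrt\varepsilon$ if the $K\times J$ matrix $(\beta^*_{kj})$ has rank $J$, and $w(\varepsilon)\asymp\varepsilon$ otherwise. In particular,*

$$Q^*(\varepsilon,1,T)\asymp\begin{cases}\min\{\sqrt T,\ \varepsilon^{-1/2}\},&\operatorname{rank}\beta^*=J,\\[2pt] \min\{\sqrt T,\ \varepsilon^{-1}\},&\operatorname{rank}\beta^*<J.\end{cases}$$

The proof is given in Appendix E. An RU can exchange rate among its own users at second-order cost, but changing its total weighted rate has a first-order cost. Full rank means that the $K$ congestion controllers can adjust the $J$ weighted RU loads independently, even under a frozen split. This is impossible when there are fewer users than RUs.

## VII. Conclusion

For elastic traffic over i.i.d. fading with a nondegenerate optimum, we have determined the order of the optimal backlog in terms of the utility gap and the two control periods. At exact optimality, the congestion period is paid for linearly and the steering period through its square root. Unpredictable changes in the optimal split restore a linear cost. The converse does not cover optima inside flat faces of the rate region, which can arise with discrete modulation. That case, inelastic traffic and the exact coefficient in Theorem 2 remain open.

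## Appendix A: Proof of the Converse in Theorem 1

Fix a policy with gap at most $\varepsilon$ and backlog $Q<\infty$. Write $r^*[t]=r^*(H[t])$. The slot loss $\lambda\cdot(r^*[t]-d[t])$ is nonnegative, and by (3) its long-run average is at most $\varepsilon$.

Consider a window of $m$ slots starting at $t_0$, and let $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_{t_0}]$. With sums over the window, put

$$Z=\sum(r^*[t]-x^*),\qquad \Delta=\sum(d[t]-r^*[t]),$$

$$\delta=-\mathbb E_0[\lambda\cdot\Delta]/m,\qquad \hat Q=\mathbb E_0\big[|q[t_0]|_1+|q[t_0+m]|_1\big].$$

Note that $0\le\delta\le\lambda\cdot x^*$. If $m\le\lceil B/2\rceil$, at least half of all slots start a window contained in one block. Averaging over those windows gives

$$\langle\hat Q\rangle\le4Q,\qquad\langle\delta\rangle\le2\varepsilon.\tag{A.1}$$

The same holds for windows contained in one frame when $m\le\lceil T/2\rceil$.

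The sum $Z$ is independent of $\mathcal F_{t_0}$. For a unit vector $\theta$, the centered variable $\theta\cdot Z$ has variance at least $cm$ and fourth moment at most $Cm^2$. Hölder's inequality gives $\mathbb E|\theta\cdot Z|\ge c\sqrt m$. A centered variable $X$ satisfies $\mathbb E|X+b|\ge\frac12\mathbb E|X|=\mathbb EX^+$. Using also the Paley–Zygmund inequality for the positive part, we obtain constants $c_1>0$ and $p\in(0,1)$ such that, for all $m\ge1$ and real $b$,

$$\mathbb E|\theta\cdot Z+b|\ge c\sqrt m,\qquad\Pr(\lambda\cdot Z\ge c_1\sqrt m)\ge p.\tag{A.2}$$

**Step 1: The congestion loop.** In a window inside a block, all arrivals are known at $t_0$. Hence

$$\lambda\cdot q[t_0+m]=b-\lambda\cdot Z-\lambda\cdot\Delta$$

for an $\mathcal F_{t_0}$-measurable $b$. Both the left side and $-\lambda\cdot\Delta$ are nonnegative. Therefore $-\lambda\cdot\Delta\ge[\lambda\cdot Z-b]^+$, and taking $\mathbb E_0$ in the identity gives $b\le C\hat Q$. The function $\phi(y)=\mathbb E[\lambda\cdot Z-y]^+$ is convex and nonincreasing, so Jensen's inequality and (A.1) give

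$$2m\varepsilon\ge\phi(C_1Q).$$

For $1\le n\le m$, cut the window into $n$ pieces of length at least $m/(2n)$. With $c_2=c_1/\sqrt8$, (A.2) yields $\Pr(\lambda\cdot Z\ge2c_2\sqrt{nm})\ge p^n$. Thus $\phi(c_2\sqrt{nm})\ge c_2\sqrt m\,p^n$, and

$$2\varepsilon\sqrt m<c_2p^n\quad\Longrightarrow\quad Q\ge c\sqrt{nm}.\tag{A.3}$$

Let $\varepsilon_1=c_2p/4$ and $m_0=\lceil B/2\rceil$, and suppose $\varepsilon\le\varepsilon_1$.

- If $\varepsilon\sqrt{m_0}>\varepsilon_1$, take $n=1$ and $m=\lfloor(\varepsilon_1/\varepsilon)^2\rfloor$. Then (A.3) gives $Q\ge c/\varepsilon$.
- Otherwise, take $m=m_0$ and $n=\min\{m_0,\ 1+\lfloor\log_{1/p}(\varepsilon_1/(\varepsilon\sqrt{m_0}))\rfloor\}$. The condition in (A.3) holds, and $n\ge c\min\{B,\log(2+1/(\varepsilon\sqrt B))\}$.

In both cases $Q\ge c\Psi(\varepsilon,B)$. In particular, $Q\ge c$.

**Step 2: A small loss keeps departures close to $r^*$.** We claim that, for every $\theta$,

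$$\mathbb E_0|\theta\cdot\Delta|\le\sum\mathbb E_0|\theta\cdot(d[t]-r^*[t])|\le m\,w_\theta(\delta).\tag{A.4}$$

Fix a slot, and let $\delta_t$ be its conditional mean loss. Let $d^+$ equal $d[t]$ when $\theta\cdot(d[t]-r^*[t])>0$, and $r^*[t]$ otherwise. Let $d^-$ make the opposite choice. Both vectors lie in $\mathcal C(H[t])$, and neither has a larger loss than $d[t]$. Their conditional means therefore lie in $\mathcal X_{\delta_t}$. Consequently,

$$\mathbb E_0|\theta\cdot(d[t]-r^*[t])|=\theta\cdot(\mathbb E_0d^+-\mathbb E_0d^-)\le w_\theta(\delta_t).$$

Summing and using concavity proves (A.4). Applied to the coordinate vectors, it also gives $\mathbb E_0|\Delta|\le Cm\sqrt\delta$.

**Step 3: The steering loop.** Take a window inside a frame with split $\beta$. The map $x\mapsto x-\beta\circ Sx$ annihilates all arrivals in the window, however they are chosen. The total departures are $mx^*+Z+\Delta$. Applying the map to (1) gives

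$$\mathbb E_0\big|m(\beta^*-\beta)\circ a^*+Z+\Delta-\beta\circ S(Z+\Delta)\big|\le C\hat Q.\tag{A.5}$$

Since $\beta$ is known at $t_0$, it follows that

$$m|\beta-\beta^*|\le C(\hat Q+\sqrt m+m\sqrt\delta).\tag{A.6}$$

Choose a unit vector $\theta\in\mathcal D$ with $w_\theta(\varepsilon)=w(\varepsilon)$. It annihilates $\beta^*\circ S(Z+\Delta)$. By (A.6),

$$\mathbb E_0\big|\theta\cdot(\beta\circ S(Z+\Delta))\big|\le C|\beta-\beta^*|(\sqrt m+m\sqrt\delta)\le C(\hat Q+1+m\delta).$$

Now project (A.5) onto $\theta$. Its first term is known at $t_0$, so (A.2), (A.4) and (5) yield

$$c\sqrt m\le\hat Q+1+m\,w_\theta(\delta).$$

Average over the windows, using concavity and $w_\theta(2\varepsilon)\le2w(\varepsilon)$. We obtain

$$c_3\sqrt m\le Q+1+m\,w(\varepsilon),\qquad 1\le m\le\lceil T/2\rceil.$$

Take $m=\min\{\lceil T/2\rceil,\lfloor c_3^2/(4w(\varepsilon)^2)\rfloor\}$. If $m\ge1$, then $Q+1\ge c\min\{\sqrt T,1/w(\varepsilon)\}$. If $m=0$, then $1/w(\varepsilon)\le C$ and the same bound is trivial. Since $Q\ge c$, combining this with Step 1 proves the converse. ∎

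## Appendix B: Proof of Achievability in Theorem 1 and of Corollary 1

We first prove three lemmas. For Lemma 2, suppose that (7) is used and that each block's schedule has mean equal to its planned rate $x_b$. Let $Z_b(u)$ be the sum of $r[t]-x_b$ over the first $u$ slots of block $b$. Put

$$M_b=\max_{u\le B}|Z_b(u)|_\infty,\qquad V_b=[M_b-\sigma/2]^+.$$

Let $I_b=\sum(r[t]-d[t])$ be the service left unused in the block.

**Lemma 2.** *Given $\gamma\in(0,1]$, the constant $C_0$ can be chosen so that, for $b\ge1$,*

$$|I_b|_\infty\le\min\{M_b,\ V_{b-1}+V_b\},\qquad\mathbb E[M_b^2\mid\mathcal F_{bB}]\le CB,\qquad\mathbb E[V_b\mid\mathcal F_{bB}]\le\gamma\eta B.$$

*If $\sigma=2B$, no service is unused after the first block, even if the planned rates are wrong.*

*Proof.* The planned backlog $p_e(u)=q_e[bB]+u(\beta_ea_k-x_{b,e})$ is linear in $u$, with $p_e(0)\ge0$ and $p_e(B)\ge\sigma$. The reflection formula for a queue gives

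$$I_{b,e}=\max_{u\le B}[Z_{b,e}(u)-p_e(u)]^+\le M_b.$$

Each queue ends the block with at least $\sigma-M_b$. Applying this to the previous block shows that $p_e(u)\ge\sigma-M_{b-1}$ throughout block $b$. Hence $I_{b,e}\le V_{b-1}+V_b$.

Hoeffding's maximal inequality gives $\Pr(M_b>y\mid\mathcal F_{bB})\le2Ne^{-2y^2/B}$, which proves the second bound. If $\sigma<2B$, integration gives

$$\mathbb E[V_b\mid\mathcal F_{bB}]\le C\sqrt B\,e^{-\sigma^2/(2B)}\le C\,2^{1-C_0^2/2}\eta B.$$

If $\sigma=2B$, then $V_b=0$. Moreover, every queue then ends each block with at least $B$, whatever the planned rate, so it cannot starve in the next block. ∎

Within a frame, write $q(u)$ for the backlog after $u$ slots and $D(u)$ for the cumulative departures.

**Lemma 3.** *Suppose that a frame uses (7) and (8) with a planned rate satisfying $c\le\hat x_e\le C$. For any numbers $\kappa_k\in[c,1]$, put*

$$\xi=\sigma+|v|_\infty+B\max_k(1-\kappa_k)+\max_{k,\ e\in\mathcal P_k,\ u\le T}|D_e(u)-\kappa_ku\hat x_e|.$$

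*Then, on every sample path,*

$$q_e(u)\le q_e(0)-c\,\frac uT\min\{q_e(0),T\}+C\xi,\qquad0\le u\le T.\tag{B.1}$$

*Proof.* Fix a flow and write $\kappa=\kappa_k$. Define

$$g_e=\max\Big\{\frac12,\ 1-\frac{q_e(0)-v_e}{T\hat x_e}\Big\}\in\big[\tfrac12,2\big].$$

By (8), the cumulative arrivals on path $e$ are $\hat x_eg_e\Lambda(u)$. The function $\Lambda$ is common to the flow and linear within each block.

Suppose that $a_k>0$ in the block ending at $u$. A path attaining the maximum in (7) satisfies

$$q_e(0)+\hat x_eg_e\Lambda(u)-D_e(u-B)=\sigma+B\hat x_e.$$

Since $(1-g_e)\kappa u\le q_e(0)/\hat x_e$, this implies

$$g_e\Lambda(u)\le\kappa u-q_e(0)/\hat x_e+C\xi\le g_e\kappa u+C\xi.$$

In blocks with $a_k=0$, the function $\Lambda$ is constant. Hence $\Lambda(u)\le\kappa u+C\xi$ at all block boundaries, and by linearity at all $u$. For every path of the flow, therefore,

$$q_e(u)\le q_e(0)-\kappa u\hat x_e(1-g_e)+C\xi.$$

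Finally, $T\hat x_e(1-g_e)=\min\{T\hat x_e/2,\ q_e(0)-v_e\}\ge c\min\{q_e(0),T\}-v_e$. ∎

**Lemma 4.** *Let $Y_n\ge0$ be square integrable and adapted to a filtration $\mathcal G_n$. Suppose that $Y_{n+1}\le Y_n-c\min\{Y_n,T\}+\zeta_n$, where $c\le1$, $\zeta_n\ge0$, $\mathbb E[\zeta_n\mid\mathcal G_n]\le h\le cT/4$ and $\mathbb E[\zeta_n^2\mid\mathcal G_n]\le h_2$. Then*

$$\langle Y\rangle\le\frac2c\Big(h+\frac{h_2}T\Big),\qquad\langle Y\min\{Y,T\}\rangle\le\frac{2h\langle Y\rangle+h_2}{c}.$$

*The conclusions remain true if the hypotheses fail on events $A_n\in\mathcal G_n$ with $\sum_n\mathbb E[(1+Y_{n+1}^2)\mathbf 1_{A_n}]<\infty$.*

*Proof.* Sum the recursion and its square over $n$ steps. Up to terms bounded in $n$, which include the exceptional events,

$$c\sum\mathbb E\min\{Y_i,T\}\le nh,\qquad c\sum\mathbb E[Y_i\min\{Y_i,T\}]\le2h\sum\mathbb EY_i+nh_2.$$

Now use $Y\le\min\{Y,T\}+Y\min\{Y,T\}/T$ and $2h/(cT)\le1/2$. ∎

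**Open-loop mode.** Each queue obeys $q_e[t+1]=[q_e[t]+(1-\eta)x_e^*-r_e^*[t]]^+$. Squaring gives $2\eta x_e^*\langle q_e\rangle\le1$ and $\mathbb Eq_e[t]^2\le t$. The backlog is therefore at most $C/\eta$, and $\bar d[t]\to(1-\eta)x^*$.

**Steering mode.** Apply Lemma 3 with $\kappa_k=1$. Let $Z(u)$ be the centered sum of $r^*$ over the first $u$ slots of the frame. Bound the unused service by $M_b$ in the frame's first block, and by $V_{b-1}+V_b$ in its other blocks. Then

$$\xi\le\sigma+2\max_{u\le T}|Z(u)|_\infty+2\sum_{b\text{ in the frame}}V_b.$$

The right side is independent of earlier frames. The $V_b$ are independent in this mode, so its second moment is at most $C(\sigma+\sqrt T+\eta T)^2$.

For $T/B$ large and $\eta$ small, Lemma 4 therefore applies to $Y_n=q_e[nT]$, with $h=C(\sigma+\sqrt T+\eta T)$ and $h_2=h^2$. In this mode $\sqrt T\le C/w(\varepsilon)\le C/\varepsilon$, so $\eta T\le C\sqrt T$. Using (B.1) inside the frames, we conclude that the backlog is at most $C(\sigma+\sqrt T)$.

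**Scheduling mode.** Put $\tilde z_b=z_b-B\Pi x_b$, so that $|\tilde z_b|=[|z_b|-B\rho]^+$. Because $\Pi$ annihilates the arrivals,

$$z_{b+1}=\tilde z_b-\Pi Z_b(B)+\Pi I_b.$$

In particular, $|\tilde z_{b+1}|\le|z_{b+1}|\le|\tilde z_b|+CM_b$. The vector $Z_b(B)$ is conditionally centered, so Lemma 2 gives

$$\mathbb E|\tilde z_{b+1}|^2+2B\rho\,\mathbb E|\tilde z_{b+1}|\le\mathbb E|z_{b+1}|^2\le\mathbb E|\tilde z_b|^2+2\sqrt N\,\mathbb E\big[|\tilde z_b|(V_{b-1}+V_b)\big]+CB.$$

For $b\ge2$, the two cross terms satisfy

$$\mathbb E[|\tilde z_b|V_b]\le\gamma\eta B\,\mathbb E|\tilde z_b|,$$

$$\mathbb E[|\tilde z_b|V_{b-1}]\le\mathbb E[(|\tilde z_{b-1}|+CM_{b-1})V_{b-1}]\le\gamma\eta B\,\mathbb E|\tilde z_{b-1}|+CB.$$

By (5), $\rho\ge c\eta$. Fix $\gamma$, and hence $C_0$, so that $4\sqrt N\gamma\eta\le\rho$. Summing over blocks gives $\langle|\tilde z|\rangle\le C/\rho$, and thus

$$\langle|z|\rangle\le C(1/\rho+\sqrt B).\tag{B.2}$$

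It remains to bound the part of $q$ removed by $\Pi$. For small $\eta$, we have $\frac23x^*\le x_b\le\frac43x^*$. Fix a flow and let $l_b=\min_{e\in\mathcal P_k}(q_e[bB]-\sigma)/x_e^*$. The departures on path $e$ in block $b$ are at least $[Bx_{b,e}-2M_b]^+$. This gives two cases:

- If $a_k>0$, the maximizing path in (7) shows that $l_{b+1}\le\min\{4B/3,\ CM_b\}$.
- If $a_k=0$, then $l_{b+1}\le\min\{l_b,\ l_b-2B/3+CM_b\}$.

Hence $l_b\le4B/3$ for all $b$. Checking two consecutive blocks then gives $l_{b+2}\le C(M_b+M_{b+1})$.

Write $q[bB]=z_b+\beta^\circ\circ\alpha$. Evaluating at the path that defines $l_b$ gives $\alpha_k\le C(\sigma+[l_b]^++|z_b|)$. Inside a block, each queue is at most $4M_b$ above the larger of its two endpoint values. By (B.2), the backlog is at most $C(\sigma+1/w(\eta))$.

**Utility and conclusion.** In every mode, $\limsup_t\ell(\bar d[t])\le C\eta$. In the last two modes this follows from $\ell(x_b)\le\eta$ and Lemma 2. By (3), a small enough $c_0$ makes the gap at most $\varepsilon$. Concavity gives $w(\eta)\ge c_0w(\varepsilon)$. Outside the open-loop mode, $\sigma\le C\Psi(\varepsilon,B)$. This proves the upper bound in (10). ∎

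*Proof of Corollary 1.* The first claim is (10) at $\varepsilon=0$.

For the last claim, delete the paths with $x_e^*=0$ and run the steering mode with $\sigma=2B$. Then $d[t]=r^*[t]$ after the first block, so the gap is zero. The backlog argument above uses neither (b) nor (c) when $\eta=0$.

If the law is unknown, use $\sigma=2B$ and $v=0$, and start with any positive planned rate. In frame $n\ge1$, maximize $U$ over the region formed from the empirical law of the observed rate sets. Schedule by maximum weighted sum rate, with the gradient of $U$ at that maximizer as weights. Take the maximizer, with entries raised to at least $1/n$, as $\hat x$.

Hoeffding's inequality on a finite net of directions puts the empirical region within any fixed Hausdorff distance of $\Gamma$, except with probability exponentially small in $n$. By (3) and (b), both $\hat x$ and the mean of the schedule are then within any prescribed distance of $x^*$. No service is unused after the first block, so the gap is zero.

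Choose this distance to be $\min\{T^{-1/2},\min_ex^*_e/2\}$. Outside the exceptional events, Lemmas 3 and 4 apply with $h=C(B+\sqrt T)$ and $h_2=h^2$. The queues are always at most $Cn^2T$ in frame $n$. The exceptional events therefore satisfy the summability condition of Lemma 4. ∎

## Appendix C: Proof of Theorem 2

For $y\in\mathbb R^{\mathcal P_k}$, put $f_k(y)=\sum_e\beta_e^*y_e-\min_ey_e$. This function is convex, Lipschitz, positively homogeneous and unchanged by adding a multiple of $\mathbf 1$. Moreover, $F_k=\inf_\mu\mathbb Ef_k(\mu-G^k)$. Some flow has two paths $e,e'$, and $f_k(y)\ge c|y_e-y_{e'}|$. Thus (c) gives $F>0$.

Within a frame, let $W_e(u)=Z_e(u)/x_e^*$. By the central limit theorem and bounded second moments, the $L^1$-Wasserstein distance between $(W_e(u))_{e\in\mathcal P_k}$ and $\sqrt u\,G^k$ is $o(\sqrt T)$, uniformly in $u\le T$.

**Lower bound.** We may assume $Q\le F\sqrt T$. Averaging (A.6) with $m=\lceil T/2\rceil$ gives $\langle|\beta-\beta^*|\rangle=o(1)$. Fix $\alpha\in(0,1/2)$, and call a frame *good* if $|\beta_e/\beta^*_e-1|\le\alpha$ for all $e$. This is decided at the start of the frame, and the expected fraction of good frames is $1-o(1)$.

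In a good frame, set $y_e=q_e(u)/\beta_e\ge0$. The backlog of flow $k$ is at least $(1-\alpha)f_k(y)$. If $A_k(u)$ is the traffic admitted so far in the frame, then

$$y_e=A_k(u)+\frac{q_e(0)-ux_e^*}{\beta_e}-\frac{\beta_e^*}{\beta_e}a_k^*W_e(u)-\frac{\Delta_e(u)}{\beta_e},$$

where $\Delta(u)$ is the partial sum of $d[t]-r^*[t]$. The first term does not affect $f_k$, and the second is known at the start of the frame. Conditioning on that time,

$$\mathbb E_0f_k(y)\ge a_k^*F_k\sqrt u-C\alpha\sqrt T-o(\sqrt T)-C\,\mathbb E_0|\Delta(u)|.$$

By (A.4), the last term has long-run average at most $CT\sqrt\varepsilon=o(\sqrt T)$. The mean of $\sqrt u$ over a frame is $(\frac23+o(1))\sqrt T$. Sum over the flows, let $T\to\infty$, and then let $\alpha\to0$.

**Upper bound.** Choose a nearly optimal $\mu$ in (11) for each flow, shifted so that $\mu\ge0$. Run the steering mode with $\sigma=2B$ and $v_e=x_e^*\mu_e\sqrt T$. For large $T$ these targets are admissible and no frames need to be merged. The gap is zero, and we ignore the first two frames.

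Put $\Omega=|q(0)|_\infty+\xi$ and $R=\Omega\min\{1,\Omega/T\}$. Since $\mathbb E\xi^2\le CT$, the second conclusion of Lemma 4 gives $\langle R\rangle\le C$.

Now let $y_e(u)=q_e(u)/x_e^*$. In the notation of Lemma 3,

$$y_e(u)=y_e(0)-(1-g_e)u-W_e(u)+g_e(\Lambda(u)-u).\tag{C.1}$$

We have $|1-g_e|\le C\min\{1,\Omega/T\}$, and (B.1) gives $y_e(u)\le C\Omega$. Thus (C.1) implies $|\Lambda(u)-u|\le C\Omega$.

Replacing the last term of (C.1) by $\Lambda(u)-u$ therefore costs at most $CR$. Replacing $(1-g_e)T$ by $y_e(0)-\mu_e\sqrt T$ also costs at most $CR$, because the two differ only if $y_e(0)>T/2$. Modulo multiples of $\mathbf 1$ on each flow,

$$y(u)\equiv\mu\sqrt T+(1-u/T)\big(y(0)-\mu\sqrt T\big)-W(u)+O(R).$$

Apply this at the end of the preceding frame, whose quantities we mark by primes, and substitute:

$$y(u)\equiv\mu\sqrt T-(1-u/T)W'(T)-W(u)+O(R+R').$$

The two noise terms are independent. Their combined covariance is that of $\sqrt T\,G^k$ multiplied by $(1-u/T)^2+u/T\le1$. Adding independent centered noise cannot lower the expectation of a convex function. Hence

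$$\langle f_k(y)\rangle\le\sqrt T\,\mathbb Ef_k(\mu-G^k)+o(\sqrt T).$$

Finally, $\min_{e\in\mathcal P_k}y_e\le CB$ at all times. After a block with $a_k>0$, the maximizing path in (7) holds at most $3B$. When $a_k=0$, no queue of the flow grows. Within a block, a queue exceeds its final value by at most $B$.

The backlog of flow $k$ equals $a_k^*(f_k(y)+\min_ey_e)$. Since $B=o(\sqrt T)$, summing over $k$ and optimizing $\mu$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

**Lower bound.** Include $s[n]$ and $\hat s[n]$ in the conditioning from the start of frame $n$. The window inequalities of Appendix A then hold with the quantities of state $s[n]$. Conditioning on a fixed state $s$ enlarges the averages in (A.1) by at most $1/\pi_s$. Steps 1 and 3, with $\varepsilon=0$, give $Q\ge c(B+\sqrt T)$.

Averaging (A.6) over all states, with $m=\lceil T/2\rceil$, gives

$$T\,\big\langle|\beta-\beta^*_{s[n]}|\big\rangle\le C(Q+\sqrt T).$$

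The split is a function of $\hat s[n]$ and of information independent of $(s[n],\hat s[n])$. The left side is therefore at least $\chi T$, so $Q\ge c\chi T$ as well.

**Upper bound.** Use $\sigma=2B$ and the optimal schedule of the current state. By the last statement of Lemma 2, the gap is zero.

Choose a predictor $\hat\beta(\hat s[n])$ with values in the finite set $\{\beta_s^*\}$ and mean error at most $2\chi$. One exists because rounding to the nearest member of that set at most doubles the error. Apply (7) and (8) with $\hat x=N\hat\beta$ and $v=0$.

In Lemma 3, take $\kappa_k=(Sx^*_{s[n]})_k/N$. These numbers appear only in the analysis, so the steering loop need not know them. With $Z$ centered at $x^*_{s[n]}$, we obtain after the first frame

$$\xi\le C\Big(B+\max_{u\le T}|Z(u)|+T|\hat\beta-\beta^*_{s[n]}|\Big).$$

The right side is independent of earlier frames. We may thus take $h=C(B+\sqrt T+\chi T)$ and $h_2=C(B^2+T+\chi T^2)$. If $h\le cT/4$, Lemma 4 and (B.1) give the claim.

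Otherwise $B+\sqrt T+\chi T\ge cT$, and a backlog $O(T)$ suffices. Update the split every $n_0$ frames, with $\hat x=x^*$ and $\kappa_k=1$. The frame totals of offered service are i.i.d. with mean $Tx^*$, so Doob's inequality gives $\mathbb E\xi^2\le Cn_0T^2$. For a large constant $n_0$, Lemmas 3 and 4 apply with period $n_0T$ and give backlog $O(T)$. ∎

## Appendix E: Proof of Theorem 4

Write $\lambda_k$ for the value of $\lambda$ on flow $k$.

**Verification of Assumption 1.** The rate set of one RU is the convex set $\{r\ge0:\sum_k(e^{r_k}-1)/\nu_k\le P_{\max}\}$. At $r^*$ the power constraint is tight. There is a multiplier $\omega>0$ with $\omega e^{r_k^*}/\nu_k\ge\lambda_k$, and equality holds when $r_k^*>0$.

If $r^*+h$ is feasible, then $h_k\ge0$ whenever $r_k^*=0$. Hence

$$0\ge\omega\sum_k\frac{e^{r_k^*}}{\nu_k}(e^{h_k}-1)\ge\sum_k\lambda_k(e^{h_k}-1).\tag{E.1}$$

As the rates are bounded, it follows that

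$$-\sum_k\lambda_kh_k\ge\sum_k\lambda_k(e^{h_k}-1-h_k)\ge c|h|^2,$$

uniformly in the gains. Summing over the RUs and applying Jensen's inequality proves (b).

The maximizer $r^*(\nu)$ is unique on the closed cube of gains, since users with zero gain have zero rate. The rate set varies continuously with $\nu$, so $r^*$ is continuous. It vanishes at $\nu=0$. If exactly one gain is positive, it is a positive multiple of the corresponding coordinate vector. By full support, each coordinate of $r^*$ has positive mean, and no nonzero linear function of $r^*$ is almost surely constant. This proves (a) and (c).

**Deficient rank.** Let $\mathcal R$ be the subspace of vectors of the form $\theta_{kj}=\gamma_j\lambda_k$. For $x\in\Gamma$, the losses $\ell_j(x)=\sum_k\lambda_k(x^*_{kj}-x_{kj})$ are nonnegative and sum to $\ell(x)$. For a unit vector $\theta\in\mathcal R$, we have $\theta\cdot(x^*-x)=\sum_j\gamma_j\ell_j(x)$, so $w_\theta(\varepsilon)\le C\varepsilon$.

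Such a vector lies in $\mathcal D$ exactly when $\sum_j\beta^*_{kj}\gamma_j=0$ for every $k$. If $\operatorname{rank}\beta^*<J$, a nonzero solution exists, and (5) gives $w(\varepsilon)\asymp\varepsilon$.

**Full rank.** Now $\mathcal D\cap\mathcal R=\{0\}$. By compactness, every unit $\theta\in\mathcal D$ admits an RU $j$ and a unit vector $u\in\mathbb R^K$ with

$$\sum_k\lambda_ku_k=0,\qquad\sum_k\theta_{kj}u_k\ge c.$$

When the gains at RU $j$ are proportional to $1/\lambda_k$, all its optimal rates are equal and positive. By continuity and full support, there is an event $A$ of positive probability on which they all exceed a positive constant.

On $A$, perturb these rates by $h^\pm=\pm\tau u-C'\tau^2\mathbf 1$. For a large constant $C'$ and small $\tau$, the rates remain nonnegative and $\sum_k\lambda_k(e^{h_k^\pm}-1)\le0$. The two sums in (E.1) coincide on $A$, so both perturbed schedules are feasible. Their losses are at most $C\tau^2$.

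Taking $\tau=c\sqrt\varepsilon$ gives two points of $\mathcal X_\varepsilon$ that differ only at RU $j$, by $2\tau\Pr(A)u$. Thus $w_\theta(\varepsilon)\ge c\sqrt\varepsilon$, and (5) gives $w(\varepsilon)\asymp\sqrt\varepsilon$. The formula for $Q^*$ follows from Theorem 1, since $\Psi(\varepsilon,1)\asymp1$. ∎
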